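# An Eastin–Knill Theorem for Analog Neural Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant neural networks built on the grid code add encoded numbers one module at a time, but they apply the activation function by decoding and re-encoding. Could a better code perform both operations locally? We prove two obstructions, for every Lipschitz non-affine activation and every code with one codeword for each of $\Theta(S)$ levels. First, if the gates are exact, with bounded locality and bounded Lipschitz constant, then a code that withstands constant Gaussian noise needs $S^{\Omega(1)}$ neurons. The grid code needs $O(\log S)$. Second, if the code has constant relative distance and the gates need only be approximately correct under constant input noise, then the localities of addition and activation have product $\Omega(\log S)$. This bound is attained. We then consider one layer of noisy synapses acting on grid phases, with random wiring allowed and small constant error. Averaged over output frequencies up to $S$, every continuous non-affine activation needs $\Omega(\log^2S)$ synapses per output. ReLU needs only $O(\log^2 S)$, whereas tanh needs $\Omega(S)$. The general lower bound extends the recently proved conjecture of Kahane from exact to approximate Fourier representations.

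## I. Introduction

The simplest way to compute on encoded data is *transversally*, with each physical output depending on only a few physical inputs. Von Neumann's repetition code supports every Boolean gate in this way [1]. Quantum codes are less generous: by the Eastin–Knill theorem, a finite-dimensional code that detects local errors has no universal set of transversal gates [2].

Zlokapa *et al.* [3] brought fault tolerance to analog neurons. They observe that repetition needs polynomially many neurons to resolve $S$ levels under Gaussian noise, and they replace it with the grid code [4], which stores a number as a short list of phases. Their logical neuron treats its two operations very differently. Integer weights act on each phase separately. The activation passes through a decoder with one neuron for each level. We ask whether this asymmetry is a defect of the grid code or a constraint on all analog codes.

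To pose the question, let $X=\{-3S,\dots,3S\}$. A *code* is any map $\mathrm{Enc}:X\to[-1,1]^n$. Its *distance* $\Delta$ is the least distance between two codewords in the norm $\|u\|^2=\frac1n\sum_j u_j^2$. An activation $\varphi:[-1,1]\to[-1,1]$ acts on integers $|x|\le S$ through
$$F(x)=\text{the integer nearest to }S\varphi(x/S).$$
The remaining range is headroom for sums. A gate must work whenever its arguments and result are in range. Its *locality* is the largest number of input neurons on which one output neuron depends. We write $r_+$ and $r_\varphi$ for the localities of addition and activation.

A gate is *exact* if it maps codewords to the correct codeword. Its Lipschitz constant $\Lambda\ge1$, in the maximum norm, measures how much it amplifies noise. In the grid code, stored as cosines and sines, addition is exact with $r_+=\Lambda=4$.

> **Theorem 1 (Exact Gates).** Let $\varphi$ be Lipschitz and not affine. Suppose a code can be decoded with error probability at most $1/4$ under independent Gaussian noise of standard deviation $\sigma>0$. If it has exact $\Lambda$-Lipschitz gates for $x+y$ and $F(x)$, then for large $S$,
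> $$r_+^2\,r_\varphi\,\log\!\left(1+2\Lambda^3\sqrt n/\sigma\right)\ \ge\ c_\varphi\log S .$$
> For fixed $\sigma$, bounded locality and bounded $\Lambda$ therefore force $n\ge S^{\Omega(1)}$. Conversely, for every $\epsilon>0$, both can be bounded with $n=O(S^\epsilon)$.

Fault tolerance does not require exactness, so we also consider *noisy gates*. Each input neuron is perturbed by independent $\mathcal N(0,\sigma^2)$ noise. Each output is a number in $[-1,1]$, computed by an arbitrary function of the noisy inputs it reads and a random seed. The seed is independent of the arguments. It may select the wiring and model internal faults such as synaptic failure. The *error* of the gate is the root-mean-square distance from its output to the correct codeword, maximized over the arguments.

> **Theorem 2 (Noisy Gates).** Let $\varphi$ be Lipschitz and not affine. Suppose a code of distance $\Delta$ has noisy gates of error at most $\Delta/5$ for $x+y$ and for the neuron $F(x+y)$, with localities $r_+$ and $r_N$. Then for large $S$,
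> $$r_++r_N\ \ge\ \frac{c_\varphi\,\Delta^2\log S}{\log(1+\sigma^{-2})}.$$
> If the neuron is the adder followed by an activation stage, then $r_N\le r_+r_\varphi$, so $r_+r_\varphi=\Omega(\log S)$ for constant $\Delta$ and $\sigma$.
>
> For fixed $\sigma$, a grid code with $\Delta\ge1/2$ achieves $r_+=O(1)$ and $r_\varphi=O(\log S)$. For ReLU and every integer $1\le\beta\le b=\lceil\log_2S\rceil$, some code with $\Delta\ge1/2$ achieves $r_+=O(\beta\log b)$ and $r_\varphi=O((b/\beta)\log b)$.

Thus, when addition is transversal on a code of constant distance, some output of the activation must read as many neurons as a full decoder, up to a constant factor.

These gates may process their inputs arbitrarily, while a physical neuron only forms a weighted sum. We therefore ask, finally, whether one layer of synapses can replace the decoder and encoder of Ref. [3]. Let $x\in[-1,1]$ be real. An output module of frequency $k$ should receive the phasor $e^{ik\varphi(x)}$, whose real and imaginary parts drive two neurons. With fan-in $r$, it receives
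$$Y(x)=\sum_{j=1}^r a_j\,\zeta_j\left[\cos(\xi_jx+\theta_j)+\sigma Z_j\right].\tag{1}$$
The $Z_j$ are standard Gaussians, and $\zeta_j$ is $0$ with the synaptic failure probability $p<1$ and $1$ otherwise. All of these are independent. The wiring $(a_j,\xi_j,\theta_j)_j$, with $a_j\in\mathbb C$, is unrestricted. It may be random, independently of $x$ and the faults. Let $r_k$ be the least fan-in for which $\mathbb E|Y(x)-e^{ik\varphi(x)}|^2\le\eta^2$ for all $x$.

> **Theorem 3 (One Layer of Synapses).** There are absolute constants $\eta_0,c,C>0$ such that the following holds for $0<\eta\le\eta_0$. If $\varphi$ is continuous and not affine, then for large $S$,
> $$\frac1S\sum_{k=1}^S r_k\ \ge\ \frac{c\,\sigma^2\log^2S}{(1-p)\eta^2}.$$
> For ReLU, $r_k\le C(1+\sigma^2)\log^2(k+1)/((1-p)\eta^2)$. If $\varphi''$ is continuous and nonzero on some interval, then $r_k\ge c_\varphi\sigma^2k/((1-p)\eta^2)$.

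In this model ReLU is an asymptotically cheapest nonlinearity, and it is exponentially cheaper than tanh.

Several earlier results are close to ours. Szabó showed that sign detection in a nonredundant residue system needs all the residues [5], and Winograd bounded the depth of noiseless arithmetic in arbitrary number representations [6]. Newman and Shi used information bounds to rule out transversal gates on quantum codes [7]. For ReLU, the lower bound in Theorem 2 comes down to the one-way communication complexity of greater-than [8]. We use the known passage from mistake trees to one-way communication [9]. Our new step is to find such a tree inside every Lipschitz non-affine activation.

Theorem 3 is related to the Beurling–Helson theorem [10]. Kahane conjectured that the sum of the absolute Fourier coefficients of $e^{ik\varphi}$ cannot be $o(\log k)$ for a continuous nonlinear circle map. He also showed that piecewise linear maps give order $\log k$ [11]. After partial results by Lebedev, Konyagin and Shkredov, and Sanders [12], Ohrysko proved the conjecture [13]. That theorem concerns exact representations. It does not suffice here, since a small uniform perturbation can reduce the coefficient sum by an unbounded factor. We prove a bound that tolerates constant error, and claim no novelty for its exact case.

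Section II treats exact gates, Sec. III noisy gates, and Sec. IV a single layer of synapses. Section V discusses the scope of the results. The Fourier estimate behind Theorem 3 is proved in Appendix A.

## II. Locality of exact gates

We first isolate the property of non-affine activations used in Theorems 1 and 2 (Sec. II A). We then bound the code size from below (Sec. II B) and from above (Sec. II C).

### A. Separating inputs with a common shift

Put $L=\lceil\mathrm{Lip}\,\varphi\rceil+1$, so that $|F(x+1)-F(x)|\le L$. Choose $x_0$ and $h>0$ to maximize
$$\nu=|F(x_0+h)-2F(x_0)+F(x_0-h)|.$$
Since $\varphi$ is Lipschitz and not affine, $\nu\ge c_\varphi S$ for large $S$. For integers $x_0-h\le x\le x_0$ and $0\le y\le h$, define
$$H(x,y)=F(x+y)-F(x).$$

As $x$ crosses its range, $H(x,h)$ changes by $\nu$ in steps of at most $2L$. It therefore takes at least $\nu/2L$ different values. Let $I_0$ contain one $x$ for each value. Then:

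- (i) $H(x,0)=0$ for all $x\in I_0$;
- (ii) $|H(x,y+1)-H(x,y)|\le L$;
- (iii) the values $H(x,h)$, for $x\in I_0$, are distinct.

Viewing $y$ as time, we have $\Omega(S)$ particles that start together, move at bounded speed, and end apart.

### B. Lower bound on the code size

Compose three adders and one activation gate to compute
$$F(x+y)+(w+z).$$
Each output of this circuit depends on at most $r_+^2r_\varphi$ input neurons and is $\Lambda^3$-Lipschitz.

For each $t\in\{1,\dots,2L\}$, choose a coordinate $j_t$ in which $\mathrm{Enc}(t)$ and $\mathrm{Enc}(0)$ differ by at least $\Delta$. These outputs together depend on at most $R=2Lr_+^2r_\varphi$ input neurons. For $x\in I_0$, set $w=-F(x)$. Let $\pi(x)\in[-1,1]^R$ list the values of those neurons, among the $R$, that belong to $\mathrm{Enc}(x)$ or $\mathrm{Enc}(w)$, padded with zeros.

Take distinct $x,x'\in I_0$. By (i) and (iii), there is a first $y$ with $H(x,y)\ne H(x',y)$. By (ii), after exchanging $x$ and $x'$ if necessary,
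$$t=H(x,y)-H(x',y)\in\{1,\dots,2L\}.$$
Run the circuit with this $y$ and with $z=-H(x',y)$. All intermediate values lie in $X$. The output is $\mathrm{Enc}(t)$ for $x$ and $\mathrm{Enc}(0)$ for $x'$. The inputs $y,z$ are the same in both runs, so coordinate $j_t$ gives
$$\|\pi(x)-\pi(x')\|_\infty\ge\Delta/\Lambda^3.$$
Counting separated points in the cube, we obtain
$$\frac{\nu}{2L}\le|I_0|\le\left(1+\frac{2\Lambda^3}{\Delta}\right)^{R}.$$

Two codewords can be distinguished with error at most $1/4$ only if their Euclidean distance is at least $\sigma$. Hence $\Delta\ge\sigma/\sqrt n$. Taking logarithms proves the inequality in Theorem 1.

### C. Codes of small polynomial size

Assouad's theorem [14] provides, for each $0<\alpha<1$, a dimension $d$ and a map $\gamma:[-3,3]\to[-1,1]^d$ such that $\|\gamma(s)-\gamma(s')\|_\infty$ is within a constant factor of $|s-s'|^\alpha$.

Encode $x$ by $O((1+\sigma^2)S^{2\alpha}\log S)$ copies of $\gamma(x/S)$. A Gaussian tail bound and a union bound show that nearest-codeword decoding succeeds with probability at least $3/4$.

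Within one copy, addition and $F$ are Lipschitz maps between codewords, with constants independent of $S$. Each coordinate extends to the whole cube with the same constant, by McShane's extension theorem. This gives exact gates of locality $2d$ and $d$. Taking $\alpha=\min(\epsilon,1)/3$ completes the proof of Theorem 1.

## III. Locality of noisy gates

The counting argument breaks down when a gate may err on some of its outputs, since those might include the chosen coordinates $j_t$. In Sec. III A we replace it with an information argument. Sections III B and III C give the constructions in Theorem 2.

### A. Lower bound on the locality

We first show that every $I\subseteq I_0$ with $|I|\ge2$ can be split by one test of the form "$H(x,y)=z$" into two parts, each of size at least $|I|/(4L+2)$.

Let $m(y)$ be the largest number of elements of $I$ that share a value of $H(\cdot,y)$. Then $m(0)=|I|$ and $m(h)=1$. Take the first $y$ with $m(y)\le|I|/2$. At time $y-1$, more than half of $I$ shared one value. By (ii), those elements now occupy at most $2L+1$ values. Hence
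$$\frac{|I|}{4L+2}\le m(y)\le\frac{|I|}2,$$
and the most popular value $z$ gives the required test.

Splitting repeatedly produces a complete binary tree of tests, with nonempty leaves and depth
$$d=\left\lfloor\frac{\log(\nu/2L)}{\log(4L+2)}\right\rfloor\ge c_\varphi\log S .$$
For each path $a\in\{0,1\}^d$, choose an element $x_a$ of its leaf. The bit $a_i$ is the outcome on $x_a$ of a test $(y,z)$ that is determined by $a_1,\dots,a_{i-1}$.

The two gates can carry out any such test, because
$$H(x,y)=z\quad\Longleftrightarrow\quad F(x+y)=F(x)+z.$$
Let $U$ be the output of the neuron on $(x,y)$, and let $V$ be the output of the adder on $(F(x),z)$. For a uniformly random coordinate $j$, put $D=(U_j-V_j)^2\in[0,4]$. The triangle inequality gives $\mathbb ED\le(2\Delta/5)^2$ if the equality holds, and $\mathbb ED\ge(3\Delta/5)^2$ if it fails.

Average $T=\lceil400/\Delta^2\rceil$ independent samples of $D$, with fresh coordinates, seeds and noise, and compare the average with $\Delta^2/4$. Since $\operatorname{Var}D\le4\,\mathbb ED$, Chebyshev's inequality bounds the probability of a wrong answer by $120/(T\Delta^2)<1/3$.

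Now choose $a$ uniformly. Let the record $\mathcal M$ consist of the sampled coordinates, the seeds, and the noisy values read from $\mathrm{Enc}(x_a)$ and $\mathrm{Enc}(F(x_a))$ in these $T$ trials. This record does not depend on $(y,z)$. Given $\mathcal M$ and $a_1,\dots,a_{i-1}$, one can supply the noisy codewords of $y$ and $z$, finish the trials, and predict $a_i$ with error at most $1/3$. By the chain rule and Fano's inequality,
$$I(a;\mathcal M)\ge\big(1-h_2(1/3)\big)\,d\ge d/13,$$
where $h_2$ is the binary entropy.

The coordinates and seeds are independent of $a$. The rest of $\mathcal M$ consists of at most $T(r_++r_N)$ numbers in $[-1,1]$, each observed through independent Gaussian noise. The Gaussian capacity bound gives
$$I(a;\mathcal M)\le\tfrac12T(r_++r_N)\log_2(1+\sigma^{-2}).$$
Since $\Delta\le2$, we have $T\le404/\Delta^2$. Comparing the two bounds proves the inequality in Theorem 2.

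### B. The grid code attains the bound

Choose $M=\lceil8\ln(7S)\rceil$ frequencies $\omega_j$ uniformly from $[0,2\pi)$, and store $\cos\omega_jx$ and $\sin\omega_jx$. This is a grid code with real periods. The squared distance between the codewords of $x$ and $x+t$ is $1-\frac1M\sum_j\cos\omega_jt$. By Hoeffding's inequality and a union bound over $1\le t\le6S$, some choice has $\Delta^2\ge1/2$.

Repeat every neuron a constant number of times, depending on $\sigma$ and a small constant $\epsilon$. The adder averages the copies, applies the angle-addition formulas, and clips to $[-1,1]$. It has locality $O(1)$ and error at most $\epsilon$.

The activation stage reads all $O(\log S)$ outputs of the adder, with their fresh noise. It averages the copies, decodes to the nearest codeword, applies $F$, and re-encodes. By Markov's inequality, it decodes incorrectly with probability $O(\epsilon^2)$. For small $\epsilon$, both gates have error at most $\Delta/5$.

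### C. Trading addition against activation

For ReLU, part of the work can be moved into the adder. Let $m=\lceil b/\beta\rceil$ and $P_i=2^{(i+1)\beta+2}$ for $0\le i\le m$. On $|x|\le P_i/4$, let $s_i(x)$ be $x/2^{i\beta}$ clipped to $[-1,1]$. Extend $s_i$ by reflection about $P_i/4$ and then with period $P_i$. It is $2^{-i\beta}$-Lipschitz.

The code stores:

- the values $s_0(x),\dots,s_m(x)$;
- the cosines and sines of periods $2,4,\dots,P_m$;
- enough copies of the code of Sec. III B to make up half of the neurons.

Thus $\Delta\ge1/2$. Suppose first that every value is read to within a small constant $\epsilon$, which we take to be a power of two.

*Addition.* Phases are added as before. To compute $s_i(x+y)$, read the $O(\beta)$ phases of periods $P_i,P_i/2,\dots,\max(2,\epsilon2^{i\beta})$. Each determines $x+y$ modulo its period, to within one eighth of that period. Proceeding from the longest period to the shortest, each estimate selects the correct branch of the next. This determines $x+y$ modulo $P_i$ to within $\epsilon2^{i\beta}$, or exactly after rounding if the last period is $2$. Every output is therefore accurate to $O(\epsilon)$.

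*Activation.* To find the sign of $u=x+y$, scan the estimates of $s_m(u),\dots,s_0(u)$, and stop at the first of magnitude at least $1/2$. When the scan reaches $i$, we have $|u|\le2^{(i+1)\beta}$ by induction, so $s_i(u)$ is the clipped value of $u/2^{i\beta}$. If the scan stops there, the sign is correct. If it continues, then $|u|<2^{i\beta}$. If it never stops, then $u=0$. Each output neuron copies its own input if $u>0$, and otherwise takes its value in $\mathrm{Enc}(0)$. It reads $O(b/\beta)$ values.

To handle noise, repeat the whole code $R=O_\sigma(\log b)$ times, and replace each read by an average of $R$ copies. An output of the two-stage gate depends on $O(Rb)$ such averages. By a union bound, with probability at least $1-\epsilon$ the Gaussian noise in all of them is at most $\epsilon$. The gate errors are then $O(\sqrt\epsilon)\le\Delta/5$, and the localities are $O(\beta R)$ and $O(bR/\beta)$. This completes the proof of Theorem 2.

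## IV. Activation by one layer of synapses

In Sec. IV A we reduce fan-in to total synaptic weight. In Sec. IV B we estimate that weight for ReLU and for smooth activations.

### A. From fan-in to total weight

For a function $g$ on $[-1,1]$, let $W_\eta(g)$ be the infimum of the total variation $|\mu|(\mathbb R)$ over complex measures $\mu$ satisfying
$$\left|g(x)-\int e^{i\lambda x}\,d\mu(\lambda)\right|\le\eta\qquad(-1\le x\le1).$$
Appendix A proves that there are absolute constants $0<\eta_0\le 1/2$ and $c>0$ such that every continuous non-affine $\varphi$ satisfies
$$\frac1S\sum_{k=1}^SW_{\eta_0}(e^{ik\varphi})\ \ge\ c\log S-C_\varphi.\tag{2}$$

Suppose the layer (1) has error at most $\eta$ for $g=e^{ik\varphi}$. Its mean $\mathbb EY$ is within $\eta$ of $g$. It is also the transform of a measure of total variation at most $K=(1-p)\,\mathbb E\sum_j|a_j|$. Hence $K\ge W_\eta(g)$.

The Gaussian terms in (1) are uncorrelated with the remaining terms, so
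$$\eta^2\ge(1-p)\sigma^2\,\mathbb E\sum_j|a_j|^2\ge\frac{\sigma^2K^2}{(1-p)r}.$$
Therefore
$$r_k\ge\frac{\sigma^2\,W_\eta(e^{ik\varphi})^2}{(1-p)\eta^2}.\tag{3}$$
Equation (2) and the Cauchy–Schwarz inequality now give the first claim of Theorem 3.

### B. ReLU and smooth activations

The two weight estimates needed here are classical [11], and we recall their proofs.

Let $\chi$ be smooth, compactly supported, and equal to $1$ on $[-1,1]$. The Fourier transform of $\chi(x)e^{ik\,\mathrm{ReLU}(x)}$ is $B_-(\lambda)+B_+(\lambda-k)$, where $B_\pm$ is the transform of $\chi$ restricted to a half-line. These functions are bounded, and integration by parts gives $B_\pm(\lambda)=\pm1/(i\lambda)+O(\lambda^{-2})$. The leading terms cancel up to $O(k/\lambda^2)$ for $|\lambda|>2k$. Thus $g=e^{ik\,\mathrm{ReLU}}$ is represented exactly by a measure of total variation $K=O(\log(k+1))$.

We convert this into a layer by Maurey's sampling method [15]. Splitting each exponential into a cosine and a sine, write
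$$g(x)=2K\,\mathbb E[\gamma\cos(\xi x+\theta)]$$
for a random triple $(\gamma,\xi,\theta)$ with $|\gamma|=1$. Draw $r$ independent triples, and set $a_j=2K\gamma_j/((1-p)r)$. Then $\mathbb EY=g$, and the variance is at most $4K^2(1+\sigma^2)/((1-p)r)$. This proves the ReLU bound.

Now suppose $|\varphi''|\ge\kappa>0$ on an interval $J$. Van der Corput's lemma gives
$$\left|\int_Je^{i(k\varphi(x)-\lambda x)}dx\right|\le8(\kappa k)^{-1/2}\quad\text{for every }\lambda.$$
Integrating $e^{ik\varphi}$ against the conjugate of any approximant yields
$$(1-\eta)|J|\le8(\kappa k)^{-1/2}\,W_\eta(e^{ik\varphi}).$$
Together with (3), this completes the proof of Theorem 3.

## V. Concluding remarks

The asymmetry in the logical neuron of Ref. [3] cannot be removed by changing the code. With exact Lipschitz gates, bounded locality costs polynomially many neurons. With noisy gates and constant distance, the work can be moved between addition and activation, but the product of their localities remains logarithmic. Under the hypotheses of Theorem 2, with $\Delta$ and $\sigma$ constant, one of the two gates needs depth $\Omega(\log\log S)$ if it is built from neurons of bounded fan-in.

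The results have definite limits. Theorems 1 and 2 assume one codeword per value and wiring that does not depend on the data, so they do not cover redundant number systems. They do not give a polynomial size bound for approximate gates on codes of vanishing distance. The constructions in Secs. II and III show sharpness in the stated models and do not treat faults inside a gate. The general bound in Theorem 3 is an average over output frequencies. Its ReLU construction chooses input frequencies to suit the output module.

Within these limits, the choice of activation has a large effect on cost. A single noisy layer needs polylogarithmic fan-in for ReLU and linear fan-in for tanh, and no continuous nonlinearity improves on ReLU by more than a constant factor on average.

## Appendix A: Detailed analysis of the total weight

We prove Eq. (2). We define a defect that measures whether a function looks locally like a sum of well-separated pure tones. The squared defects at all scales sum to at most a constant times the total weight. A non-affine $\varphi$ then forces a constant average defect at logarithmically many scales.

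### 1. The defect

Fix a real Schwartz function $v$ with $\int v^2=1$ whose transform $\hat v(s)=\int v(u)e^{-isu}du$ is supported in $[-1,1]$. Put $B=\int|v|$. For bounded continuous $f$ and $\rho>0$, define
$$f_\xi(x)=\int f(x-\rho u)\,e^{i\xi\rho u}\,v(u)\,du .$$
If $f(x)=\int e^{i\lambda x}d\mu(\lambda)$, then
$$f_\xi(x)=\int e^{i\lambda x}\,\hat v(\rho(\lambda-\xi))\,d\mu(\lambda).\tag{A1}$$

Write $Vf(x)$ for the function $\xi\mapsto f_\xi(x)$. We take its norms with respect to $\rho\,d\xi/2\pi$. Plancherel's theorem gives
$$\|Vf(x)\|_2^2=\int|f(x-\rho u)|^2v(u)^2\,du.\tag{A2}$$
The *defect* is
$$T(f;x,h,\rho)=\big\|Vf(x+h)\,Vf(x-h)-Vf(x)^2\big\|_1.$$
Multiplying $f$ by $e^{i(\alpha x+\alpha')}$ shifts $\xi$ and multiplies both terms by the same phase. It therefore leaves the defect unchanged.

### 2. Total weight bounds the sum of squared defects

**Lemma.** *Let $f(x)=\int e^{i\lambda x}d\mu(\lambda)$ satisfy $|f|\le2$ on $\mathbb R$, and put $K=|\mu|(\mathbb R)$. If $0<h_{\ell+1}\le h_\ell/2$ and $\rho_\ell\ge h_{\ell+2}$, then for any points $x_\ell$,*
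$$\sum_\ell T(f;x_\ell,h_\ell,\rho_\ell)^2\le CK,$$
*where $C$ depends only on $v$.*

*Proof.* At scale $\ell$, abbreviate $x=x_\ell$, $h=h_\ell$ and $\rho=\rho_\ell$. Define
$$e_\ell(\xi)=\min_{q\in\mathbb R}\max_\pm\left|f_\xi(x\pm h)-e^{\pm iqh}f_\xi(x)\right|\le4B .$$
Adding and subtracting $e^{iqh}f_\xi(x)f_\xi(x-h)$ shows that
$$|f_\xi(x+h)f_\xi(x-h)-f_\xi(x)^2|\le e_\ell(\xi)\big(|f_\xi(x-h)|+|f_\xi(x)|\big).$$
By Cauchy–Schwarz and (A2), the defect is at most $4\|e_\ell\|_2$.

For $0<\tau\le1$, let $Q_\tau$ consist of the quantiles
$$\inf\{s:|\mu|((-\infty,s])\ge j\tau\},\qquad j\ge1,\quad j\tau<K.$$
There are at most $K/\tau$ of them. Every interval avoiding $Q_\tau$ has $|\mu|$-mass at most $\tau$. Call an interval between consecutive points of $Q_\tau$ a *gap*.

Let $J=[\xi-1/\rho,\xi+1/\rho]$. Suppose that $Q_\tau\cap J$ is empty or spans an interval of length at most $\tau/h$. Discarding from (A1) the part of $\mu$ outside this span changes $f_\xi$ by at most $2B\tau$. The remaining function $G$ satisfies $|G|\le4B$.

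Bernstein's inequality says that a bounded function with spectrum in $[-a,a]$ has derivative at most $a$ times its supremum. Apply it to $e^{-iqx}G(x)$, with $q$ in the span. This gives $|G(x\pm h)-e^{\pm iqh}G(x)|\le4B\tau$, which also holds when the span is empty and $G=0$. Hence $e_\ell(\xi)\le8B\tau$.

Consequently, whenever $e_\ell(\xi)>8B\tau$,
$$\sum_{\text{gaps }g\subseteq J}\min(1,|g|h_\ell/\tau)\ge1 .$$
A given gap lies in $J$ only if $|g|\rho_\ell\le2$, and then only for a set of $\xi$ of length at most $2/\rho_\ell$. Integrating over $\xi$ gives
$$\rho_\ell\,\big|\{e_\ell>8B\tau\}\big|\le2\sum_{g:\,|g|\rho_\ell\le2}\min(1,|g|h_\ell/\tau).$$

Fix a gap, and let $\ell_0$ be the first scale with $|g|\rho_{\ell_0}\le2$, if there is one. For $m\ge2$, the hypotheses give $|g|h_{\ell_0+m}\le2^{3-m}$. The gap's terms therefore sum over $\ell$ to at most $\log_2(1/\tau)+6$. It follows that
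$$\sum_\ell\rho_\ell\,\big|\{e_\ell>8B\tau\}\big|\le\frac{2K}{\tau}\big(\log_2(1/\tau)+6\big).$$
Multiplying by $\tau$ and integrating over $(0,1)$ gives $\sum_\ell\|e_\ell\|_2^2=O(K)$. ∎

### 3. Choosing the scales

Choose an integer $\Gamma\ge2$ and a number $\eta_0>0$ so that
$$\epsilon:=2\eta_0+\frac{32}\Gamma+4\Big(\int_{|u|>\Gamma}v^2\Big)^{1/2}\le\frac1{18}.$$
These choices do not depend on $\varphi$.

A continuous non-affine function is not locally affine everywhere. So there are $x_*$ and $h_*$ such that $[x_*-10h_*,x_*+10h_*]\subseteq[-1,1]$ and $\varphi$ is not affine on $J_0=[x_*-h_*,x_*+h_*]$.

For an interval $J$, let $\omega(J,h)$ be the maximum of $|\varphi(x+t)-2\varphi(x)+\varphi(x-t)|$ over $0\le t\le h$ with $[x-t,x+t]\subseteq J$. This is continuous and nondecreasing in $h$, and it vanishes at $h=0$. A second difference of step $\Gamma t$ is a sum of $\Gamma^2$ second differences of step $t$. Hence $\omega(J,\Gamma h)\le\Gamma^2\omega(J,h)$.

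Set $A_0=\min(1,\omega(J_0,h_*))>0$ and $A_\ell=A_0\Gamma^{-2\ell}$. Recursively, let $h_\ell$ be the least $h$ with $\omega(J_\ell,h)=A_\ell$, and let $J_{\ell+1}$ be $J_\ell$ enlarged by $h_\ell$ on each side. Since $\omega(J_{\ell+1},h_\ell/\Gamma)\ge A_{\ell+1}$, the next scale exists and
$$h_{\ell+1}\le h_\ell/\Gamma.$$
All the $J_\ell$ lie within $3h_*$ of $x_*$. Put $\rho_\ell=h_{\ell+1}/\Gamma\ge h_{\ell+2}$.

By minimality, some interval $[x_\ell-h_\ell,x_\ell+h_\ell]\subseteq J_\ell$ has second difference $\pm A_\ell$. Subtract an affine function from $\varphi$ to obtain a function $\psi$ that vanishes at its endpoints. Then $|\psi(x_\ell)|=A_\ell/2$.

We also have $|\psi|\le A_\ell$ throughout this interval. To see this, take the second difference centered at a maximum of $|\psi|$ and reaching the nearer endpoint. Its magnitude is at least that maximum.

We claim that
$$|\psi(x+t)-\psi(x)|\le4A_\ell/\Gamma\qquad\text{for }x\in\{x_\ell,\,x_\ell\pm h_\ell\},\ |t|\le h_{\ell+1}.\tag{A3}$$
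In at least one direction, $\Gamma$ steps of length $|t|$ from $x$ remain in the interval. Consecutive increments of $\psi$ along these steps differ by at most $A_{\ell+1}=A_\ell/\Gamma^2$, and their sum has magnitude at most $2A_\ell$. The first increment therefore has magnitude at most $2.5A_\ell/\Gamma$. The magnitude of the increment in the opposite direction differs from this by at most $A_{\ell+1}$, because $x\pm t\in J_{\ell+1}$. This proves (A3).

### 4. A defect at every scale

For each $k$, choose an $\eta_0$-approximant to $e^{ik\varphi}$ of weight at most $W_{\eta_0}(e^{ik\varphi})+1$. Multiply it by the trapezoid that equals $1$ within $5h_*$ of $x_*$ and vanishes beyond $10h_*$. This trapezoid is twice one unit-height triangle minus another, so it has weight at most $3$.

The resulting function $f^{(k)}$ is bounded by $2$ on $\mathbb R$ and has weight at most $3(W_{\eta_0}(e^{ik\varphi})+1)$. It is within $\eta_0$ of $e^{ik\varphi}$ on every $J_\ell$. Write $T_\ell(k)=T(f^{(k)};x_\ell,h_\ell,\rho_\ell)$.

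Fix $\ell\ge1$. Let $k_\ell$ be the integer nearest to $\pi/A_\ell$, and put $U=e^{ik_\ell\psi}$. Then
$$U(x_\ell\pm h_\ell)=1,\qquad|U(x_\ell)^2+1|\le\tfrac12\Gamma^{-2},\qquad k_\ell A_\ell\le4 .$$
Put $f=f^{(k)}$ and $\tilde f=f^{(k+k_\ell)}e^{-ik_\ell(\varphi-\psi)}$, extending the affine function $\varphi-\psi$ to $\mathbb R$. The defect of $\tilde f$ is $T_\ell(k+k_\ell)$, and $|\tilde f-Uf|\le2\eta_0$ on $J_{\ell+1}$.

Let $x$ be any of the three points in (A3). For $|u|\le\Gamma$, that estimate gives
$$|\tilde f(x-\rho_\ell u)-U(x)f(x-\rho_\ell u)|\le2\eta_0+32/\Gamma.$$
For all other $u$, the left side is at most $4$. By (A2),
$$\|V\tilde f(x)-U(x)Vf(x)\|_2\le\epsilon.\tag{A4}$$

Set $P=Vf(x_\ell+h_\ell)\,Vf(x_\ell-h_\ell)$ and $Q=Vf(x_\ell)^2$, and define $\tilde P,\tilde Q$ in the same way from $\tilde f$. Each factor has $L^2$ norm at most $2$. Equation (A4) and the values of $U$ therefore give
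$$\|\tilde P-P\|_1\le4\epsilon,\qquad\|\tilde Q+Q\|_1\le5\epsilon.$$
Also, (A2) gives $\|Q\|_1\ge(1-\eta_0)^2\int_{|u|\le\Gamma}v^2\ge1/2$. Hence
$$T_\ell(k)+T_\ell(k+k_\ell)\ge\|P-Q\|_1+\|P+Q\|_1-9\epsilon\ge2\|Q\|_1-9\epsilon\ge\tfrac12 .$$
In particular, $T_\ell(k)^2+T_\ell(k+k_\ell)^2\ge1/8$.

If $k_\ell\le S/2$, summing over $1\le k\le S-k_\ell$ yields
$$\frac1S\sum_{k=1}^ST_\ell(k)^2\ge\frac1{32}.$$
At least $\log S/(2\log\Gamma)-C_\varphi$ scales satisfy $k_\ell\le S/2$. Summing over these scales and applying the Lemma to each $f^{(k)}$ proves Eq. (2). ∎
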